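# Convexity Is Not Enough: The Threshold for Privacy Amplification in Zeroth-Order Optimization with Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex losses over a bounded domain, the privacy loss of the last iterate of noisy gradient descent eventually stops growing. Chien, Chen and Li extended this *privacy amplification by iteration* (PABI) to zeroth-order descent with small steps. Dimension-free methods such as DPZero take steps up to order $d$ times larger. We determine, up to polylogarithmic factors, the step sizes, noise levels and numbers of directions for which PABI holds. Below an explicit threshold, we prove a convergent privacy bound. Above it, amplification fails even for smooth, strongly convex losses. Over a stretched-exponential horizon, the last iterate becomes non-private as soon as composition allows, up to logarithmic factors. The cause is that the variance of the zeroth-order estimator depends on the gradient norm. A one-bit update removes this dependence and restores amplification at large step sizes.

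## 1 Introduction

Training a large model under differential privacy (DP) is costly because per-sample gradients must be computed and clipped. Zeroth-order methods avoid this cost by releasing only noisy loss differences along random directions (Zhang et al., 2024; Tang et al., 2024). Their privacy is usually accounted for by composition, which charges for every iteration even when only the last is published.

For first-order methods on smooth convex losses, this charge stops growing after a burn-in (Feldman et al., 2018; Altschuler & Talwar, 2022). Chien, Chen & Li (2026) proved the first zeroth-order analogue. With $K$ directions per step and $M$-smooth losses, their convex analysis requires $\eta\le 2K/M$. However, the mean of their update is a gradient step of size $\eta/d$. DPZero obtains its dimension-free rate from $K=1$ and $\eta\asymp d/(rM)$, where $r$ is the effective rank. Since the mean update is still a contraction there, one might expect the restriction to be an artifact of the proof.

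We show that it is not. The estimation error of a zeroth-order step is nearly isotropic, with variance proportional to $\|\nabla L\|^2$. A small change of the loss in a few stiff directions therefore changes the noise level in every direction. In high dimension the noise level determines the norm of the iterate, which the loss can read in turn. This feedback loop is not constrained by convexity. When its gain is large, we use it to run a clock whose speed depends on the data. The last iterate shows the clock's reading.

**Our contributions.**

- *Failure of PABI under strong convexity.* Above a threshold, hiding the iterates saves only polylogarithmic factors over composition, even when the data enter through a linear term (Theorem 3.3).
- *A matching positive result.* Below the threshold, every smooth convex Lipschitz loss has convergent privacy loss (Theorem 3.4). At DPZero's step size, the threshold is a noise multiplier of order $d^{1/4}$.
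- *A repair.* With a one-bit update, a square-root-logarithmic multiplier suffices (Theorem 3.6).

Proofs not given in the main text appear in the appendices.

## 2 Preliminaries and Problem Formulation

For $\mathcal D=(x_1,\dots,x_n)$, let $L(w)=\frac1n\sum_i\ell(w;x_i)$. Adjacent datasets differ by replacing one record. We write $N$ for a standard Gaussian vector, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_j$ for the $L^j$ norm. The constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are absolute.

### 2.1 Differential Privacy

An algorithm is $(\varepsilon,\delta)$-DP if $\mathbb P_{\mathcal D}(S)\le e^\varepsilon\mathbb P_{\mathcal D'}(S)+\delta$ for all adjacent datasets and all output events $S$. We take $\delta\le1/2$. A Markov chain *forgets in $\tau$ steps* if its $\tau$-step laws from any two starting points are within total variation (TV) distance $1/2$.

**Lemma 2.1.** Suppose the training chain forgets in $\tau$ steps on every dataset. If a run of $T'=\tau\lceil\log_2(1/\delta)\rceil$ steps is $(\varepsilon,\delta)$-DP from every starting point, then $w_T$ is $(\varepsilon,2\delta)$-DP for all $T\ge T'$.

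*Proof.* Let $\pi,\pi'$ be the laws of $w_{T-T'}$ on the two datasets, and let $Q,Q'$ be the $T'$-step kernels. Then $\pi Q(S)\le\pi'Q(S)+\delta\le e^\varepsilon\pi'Q'(S)+2\delta$. ∎

### 2.2 Zeroth-Order Optimization

We study the Noisy-ZOGD update of Chien, Chen & Li (2026):
$$
w_{t+1}=\Pi_{\mathcal B_R}\Big[w_t-\frac\eta K\sum_{k=1}^K\hat g(w_t;u_{t,k})u_{t,k}+\frac\eta{\sqrt K}\sum_{k=1}^KG_{t,k}u_{t,k}+\frac\eta{\sqrt d}G_t\Big],\tag{1}
$$
$$
\hat g(w;u)=\frac1n\sum_i\mathsf{clip}\Big(\frac{\ell(w+\xi u;x_i)-\ell(w-\xi u;x_i)}{2\xi};\Delta\Big).
$$
The directions form a uniformly random orthonormal frame. The noises are $G_{t,k}\sim\mathcal N(0,\beta\sigma^2)$ and $G_t\sim\mathcal N(0,(1-\beta)\sigma^2I)$, with $\beta\in[0,1]$. The case $\xi=0$ means exact directional derivatives. Only $w_T$ is released.

Throughout, $d\ge6$, $K\le d/2$ and $\eta\le d/(7M)$. The losses are convex and $M$-smooth on $\mathbb R^d$. They are $\Delta$-Lipschitz on $\mathcal B_{R+\xi}$, so clipping in (1) is inactive. Put
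$$
h=\frac\eta d,\qquad s=\frac{\eta\sigma}{\sqrt d},\qquad \tau=\Big\lceil C\Big(1+\frac{R^2}{s^2}\Big)\Big\rceil,\qquad \xi_T=\frac{\sigma\sqrt{K/d}}{25MT}.
$$

**Lemma 2.2.** If $\xi\le\xi_T$, a run of $T$ steps is within TV distance $1/100$ of the run with $\xi=0$.

*Proof.* Condition on the directions. Finite differences move the mean of a step by at most $\eta M\xi/(2\sqrt K)$, inside their span. The noise variance in that span is at least $s^2$. Each step therefore costs at most $M\xi\sqrt{d/K}/(4\sigma)$ in TV. ∎

## 3 The Threshold for Hidden-state DP in Zeroth-order Optimization

### 3.1 The Noisy-ZOGD Mechanism with Hidden Directions

Let $B\sim\mathsf{Beta}(\frac K2,\frac{d-K}2)$ and $b=dB/K$. For a vector $g$, let $o_g$ be a uniform unit vector orthogonal to $g$, and define
$$
\mathsf T_B(g)=Bg+\sqrt{B(1-B)}\,|g|\,o_g .
$$

**Lemma 3.1.** For fixed $B$ and $\varsigma\ge0$, we have $\mathsf T_B(g+\varsigma N)\overset d=\mathsf T_B(g)+\varsigma\sqrt B\,N$. Consequently, for $\xi=0$ and $g=\nabla L(w_t)$, the increment in (1) before projection has the law of
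$$
\mathsf I=-\frac\eta K\mathsf T_B(g)+s\sqrt{\beta b+1-\beta}\;N,\tag{2}
$$
where $B,o_g,N$ are independent.

Thus directional noise is a mixture of isotropic Gaussians once the directions are hidden. The essential difference from gradient descent appears in the second moment:
$$
\mathbb E\,\mathsf I=-hg,\qquad \mathbb E\,\mathsf I\mathsf I^\top=(s^2+h^2\nu_0|g|^2)I+h^2\varpi\,gg^\top .\tag{3}
$$
Here $\nu_0=\frac{d(d-K)}{K(d+2)(d-1)}\asymp\frac1K$ and $\varpi=\mathbb Eb^2-\nu_0$, so $|\varpi|\le3$. Define
$$
\kappa=\frac{\Delta^2}{dK\sigma^2},\qquad\bar\kappa=\min(\kappa,1),\qquad \boxed{\ \mathcal G=\min\Big\{\frac{\eta M}K\bar\kappa,\ d\kappa^2\Big\}.\ }
$$
Up to constants, $\kappa$ is the largest possible ratio of estimator variance to injected variance. We call $\mathcal G$ the *gain*.

Our baseline is the composition bound of Zhang et al. (2024), in the following form.

**Theorem 3.2 (Public-state baseline).** Let $\mu_T=\frac\Delta{n\sigma}\sqrt{T/d}$. If $\beta\ge\frac12$, $\xi\le\Delta/(M\sqrt d)$ and $T\ge\log(1/\delta)$, the whole trajectory is $(\varepsilon,\delta)$-DP with $\varepsilon=O\big(\mu_T^2+\mu_T\sqrt{\log(1/\delta)}\big)$.

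### 3.2 Hidden-state Privacy on Both Sides of the Threshold

Our main theorem says that, at large gain, the last iterate becomes non-private almost as soon as this baseline permits.

**Theorem 3.3 (No amplification above the threshold).** Let $\mathsf L=\log(dT)$ and $\beta\in[0,1]$. Assume
$$
\mathcal G\ge\mathsf L^C,\qquad T\ge\mathsf L^C\frac d{\bar\kappa K},\qquad\xi\le\xi_T .
$$
Then there are a radius $R$ with $\tau\le d^3$ and a function $F$ with the following properties.

1. The losses $\ell(w;x)=F(w)-\frac\Delta2xw^{(1)}$, for $x\in[-1,1]$, are $M$-smooth and are $\Delta$-Lipschitz on $\mathcal B_{2R}$. They are $\lambda$-strongly convex with $\lambda\ge\bar\kappa K/(\eta\mathsf L^C)$.
2. For every $n$ with $\mu_T\ge\mathsf L^C$, there are a common initial point, adjacent datasets and a set $S$ such that
$$
\mathbb P_{\mathcal D}(w_T\in S)\ge0.98,\qquad\mathbb P_{\mathcal D'}(w_T\in S)\le0.02 .
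$$

In particular, $w_T$ is not $(2,\frac12)$-DP.

The horizon $T$ can be as large as $\exp(\mathcal G^{1/C})/d$. For comparison, run gradient descent on the same losses with step $h$ and noise $sN$. Its privacy loss saturates after $O(1/(h\lambda))=O(\mathsf L^Cd/(\bar\kappa K))$ steps (Chourasia et al., 2021; Bok et al., 2024).

**Theorem 3.4 (Amplification below the threshold).** If $\mathcal G\le c$ and $\xi\le\xi_\tau$, then (1) forgets in $\tau$ steps, for every $\beta\in[0,1]$. If also $\beta\ge\frac12$ and $\xi\le\Delta/(M\sqrt d)$, then $w_T$ is $(\varepsilon,\delta)$-DP for every $T$, with
$$
\varepsilon=O\Big(\frac{\Delta\log(1/\delta)}n\Big(\frac R{\eta\sigma^2}+\frac1{\sigma\sqrt d}\Big)\Big),
$$
whenever this quantity is at most $1$.

**Corollary 3.5 (DPZero's step size).** Let $K=\beta=1$ and $\eta=d/(4(r+2)M)$, where $2\le r\le\sqrt d$ and $d\ge\mathsf L^C$. Call $\sigma\sqrt d/\Delta$ the noise multiplier.

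- If the multiplier is at least $Cd^{1/4}$, the gain condition of Theorem 3.4 holds.
- If it is at most $d^{1/4}/\mathsf L^C$, the gain condition of Theorem 3.3 holds. The hard loss then also satisfies DPZero's assumption of effective rank $r$.

Equation (3) suggests a repair, which is to make the step length independent of the gradient. Draw $u\sim\mathcal N(0,I/d)$ and $\mathsf U\sim\mathsf{Unif}[-1,1]$. Compute $\hat g$ with clipping level $\sigma/2$, and set
$$
w_{t+1}=\Pi_{\mathcal B_R}\big[w_t-\eta\sigma\,\mathrm{sign}\big(\hat g(w_t;u)+\sigma\mathsf U\big)\,u\big].\tag{4}
$$
Apart from clipping and finite-difference error, the mean increment is still $-h\nabla L$. Its second moment is exactly $s^2I$.

**Theorem 3.6 (One-bit update).** If $\sigma\sqrt d/\Delta\ge C\sqrt{\log\tau}$ and $\xi\le\xi_\tau$ (with $K=1$), then (4) forgets in $\tau$ steps for every $\eta\le d/(7M)$. For every $T$, its last iterate is $(\varepsilon,\delta)$-DP with $\varepsilon=O(\sqrt\tau\log(1/\delta)/n)$, whenever this quantity is at most $1$.

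### 3.3 A Strongly Convex Loss That Runs a Clock

We now construct the loss of Theorem 3.3. Set
$$
m=\lceil10\mathsf L\rceil,\quad\Lambda=30\log m,\quad\Xi=m^{C_1},\quad\alpha=\frac{\bar\kappa K}{d\,\Xi^5},\quad\bar t=\alpha T .
$$
The notation $\mathrm{poly}(m)$ means $m^{O(1)}$ with an exponent independent of $C_1$. We first choose $C_1$ so that $\Xi$ dominates all such terms. We then choose $C$ so that the hypotheses force $m$ to be large and give
$$
\mathcal G\ge\Xi^{30},\qquad\bar t\ge\Xi^3,\qquad\mu_T\ge\Xi^2 .\tag{5}
$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-\frac12,\frac12]$ and equals $1$ on $[-\frac14,\frac14]$.

The first ingredient is a contracting system with one scalar input and a very long self-avoiding trajectory. The parameter $\omega$ is its speed. For $p=(p_0,\dots,p_m)$ and a potential $W_0$, write
$$
V(p)=-(2p_0,p_1,\dots,p_m)-\nabla W_0(p).
$$

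**Lemma 3.7 (A long curve).** There is a smooth $W_0$ with $C^2$ norm $O(1/m)$ that vanishes unless $1<p_0<2$. There are also smooth maps $\gamma(\theta,\omega)\in\mathbb R^{m+1}$ and $A(\theta,\omega)\in\mathbb R$ on $[0,6\bar t]\times[\frac12,3]$ such that:

1. $\omega\,\partial_\theta\gamma=V(\gamma)+A\,\mathbf e_0$.
2. $|\gamma|=O(1)$ and $|\partial_\omega\gamma|+|\partial_\omega^2\gamma|=O(m^{-3})$. The $C^4$ norms of $\gamma$ and $A$ are $\mathrm{poly}(m)$.
3. $\gamma_0=A=0$ on the *quiet intervals* $[i\Lambda-1,(i+1)\Lambda-4]$.
4. For some $\varrho=1/\mathrm{poly}(m)$, every $p$ within $\varrho$ of $\gamma([\Lambda,6\bar t],\omega)$ has a unique nearest parameter $\phi(p,\omega)$. Away from the endpoints, $\phi$ is smooth and its first two derivatives are $\mathrm{poly}(m)$.

We call $\phi$ the *phase*. Multiply $A(\phi(p,\omega),\omega)$ by smooth cutoffs in $\phi$, in $\omega$, and in the squared distance to the curve. This gives a function $\hat A(p,\omega)$ with $C^2$ norm $\mathrm{poly}(m)$, supported where $|p|=O(1)$. It equals $A(\phi,\omega)$ when the distance is at most $\varrho/2$, $\phi\in[\Lambda+2,6\bar t-2]$ and $\omega\in[0.9,2.1]$.

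The second ingredient supplies the input $\hat A$ through the estimator's variance. Define
$$
\nu=\frac{\alpha\nu_0}2,\quad k=\lfloor d\bar\kappa^2\Xi^{-14}\rfloor,\quad a=\frac dk,\quad d_1=d-k-m-1,
$$
$$
S_1=\frac{d_1}{1-\alpha\varpi/2},\quad S_2=\frac k{1-\alpha a\varpi/2},\quad\Theta_0=1-\nu(S_1+aS_2),\quad\Gamma=\nu ad_1\sqrt{S_2/S_1}.
$$
Since $\eta M\le d$, we have $d\bar\kappa^2\ge\mathcal G$. Hence (5) gives
$$
k\ge\tfrac12\Xi^{16},\quad a\ge\Xi^{14},\quad\alpha a=O(hM\,\Xi^{-21}),\quad\nu d=O(\Xi^{-5}),\quad\Gamma\asymp\nu d\sqrt a\asymp\Xi^2 .\tag{6}
$$

From now on, measure length in units $\rho_0$ and loss in units $E_0$, where $s^2/\rho_0^2=2\alpha\Theta_0$ and $hE_0/\rho_0^2=\alpha$. Take the radius to be $2\sqrt d$ in these units. Then (3) becomes
$$
\mathbb E\,\mathsf I=-\alpha g,\qquad\mathbb E\,\mathsf I\mathsf I^\top=2\alpha\Theta I+\alpha^2\varpi gg^\top,\qquad\Theta=\Theta_0+\nu|g|^2 .\tag{7}
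$$
The data term becomes $-Jxw^{(1)}$, where $J^2=\Theta_0\kappa K/(2\alpha)\ge d\,\Xi^5/4$.

Split $w=(w^{(1)},y,z,v)\in\mathbb R\times\mathbb R^m\times\mathbb R^k\times\mathbb R^{d_1}$, and put
$$
X=\frac{|v|^2-S_1}{2\sqrt{S_1}},\quad Z=\frac{a|z|^2-S_2}{2\sqrt{S_2}},\quad p=\frac{(X+\Gamma Z/a,\ y)}\Xi,\quad\omega=\frac{w^{(1)}}\Xi .
$$
Let $\mathsf H(z)$ be a smoothed radial Huber function. It is convex, $1$-smooth and $4\sqrt{k/a}$-Lipschitz, and equals $|z|^2/2$ when $a|z|^2\le4k$. Our loss is
$$
F(w)=\tfrac12|w|^2+(a-1)\mathsf H(z)+\Psi,\qquad\Psi=\Xi^2\chi(Z/\Xi)\Big[W_0(p)+\frac Z{\Xi\Gamma}\hat A(p,\omega)\Big].\tag{8}
$$
The input appears divided by $\Gamma$, so it is too small to affect convexity. The dynamics will multiply it by $\Gamma$. Let $H$ be the diagonal matrix equal to $a$ on the $z$ block and to $1$ elsewhere.

**Lemma 3.8.** We have $\frac12I\preceq\nabla^2F\preceq2H$ everywhere, and $|\nabla F|=O(\sqrt d)$ on $\mathcal B_{4\sqrt d}$.

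Let the records have mean $\Xi q/J$, where $q\in[1,2]$. Define the errors
$$
e=w^{(1)}-\Xi q,\qquad D=\Xi\,(p-\gamma(\phi,\omega)).
$$
Call $w$ *good* if $|e|,|Z|,|D|\le m^5$. An *entry point of round $i$* is a good point with phase in $[i\Lambda,i\Lambda+\Xi^{-2}]$. The next two lemmas take $\xi=0$.

**Lemma 3.9 (Tracking).** Start at a good point with phase in $[2\Lambda,3\bar t+1]$. With probability at least $1-e^{-m}$, the following hold during the first $T$ steps.

- The errors $|e|,|Z|,|D|$ stay below $2m^5$, and $w_t$ is good whenever $\alpha t\ge1$.
- Each step changes the phase by at most $\Xi^{-2}$.
- For $t\le t'$, we have $|\phi_{t'}-\phi_t-q\alpha(t'-t)|\le(1+\alpha(t'-t))/100$.

Tracking determines the speed only to constant accuracy, whereas one record changes it much less. The next lemma closes this gap.

**Lemma 3.10 (Concentration).** For each $q\in[1,2]$ there is a number $\Phi(q)$ with $|\Phi(q)-q\bar t|\le\bar t/10$ such that, from every entry point of round $2$,
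$$
\mathbb P\big(|\phi_T-\Phi(q)|\le C_2\sqrt{\Lambda\bar t}\,\big)\ge0.99 .
$$

*Proof of Theorem 3.3.* One unit of curvature equals $\alpha/h$ in the original units, and a gradient of norm $J$ equals $\Delta/2$. Lemma 3.8 and (6) therefore give part 1. Also $\tau=O(d/\alpha)\le d^3$ and $\xi_T\le R$.

Let $\delta_0=\min(1,J/(2n))/\Xi$. Partition $[1,2]$ into equal intervals of length between $\delta_0/2$ and $\delta_0$. Since $\Phi(2)-\Phi(1)\ge0.8\bar t$, one of them, say $[q,q']$, satisfies
$$
\Phi(q')-\Phi(q)\ge0.4\,\delta_0\bar t .
$$
Let every record of $\mathcal D$ equal $\Xi q/J\le\frac12$. Obtain $\mathcal D'$ by increasing one record by $n\Xi(q'-q)/J\le\frac12$.

Initialize with $\omega=q$, $Z=0$ and $p=\gamma(2\Lambda,q)$. This is an entry point of round $2$ for both datasets, because $\Xi(q'-q)\le1$.

We have $J^2\bar t/n^2=\Theta_0\mu_T^2/2$. Thus (5) gives $\delta_0\sqrt{\bar t}\ge\sqrt\Xi$, and the two intervals supplied by Lemma 3.10 are disjoint. Let $S$ be the set of points whose phase lies in the first. Lemmas 3.10 and 2.2 give part 2. ∎

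**Further Remarks.** First, the threshold makes precise the observation of Chien, Chen & Li (2026) that more directions help privacy. At fixed $\eta$ and $\sigma$, the gain falls like $K^{-2}$ once $\kappa\le1$.

Second, the same estimator variance that gives zeroth-order methods some intrinsic randomness is what destroys amplification here. Removing it from the hard instance leaves noisy gradient descent, whose privacy loss converges.

Third, the uniform noise in (4) is deliberate. It makes the mean of the sign linear in $\hat g$. Gaussian noise would rescale the drift by a function of $|\nabla L|$.

## 4 Related Works

**Hidden-state Noisy-SGD.** PABI originates with Feldman et al. (2018). Convergent bounds were developed by Chourasia et al. (2021), Altschuler & Talwar (2022) and Bok et al. (2024). Bravo et al. (2025) treat weaker regularity. Lemma 2.1 follows the familiar route from mixing to privacy (Asoodeh & Diaz, 2023; Bertazzi et al., 2025). The closest negative result is that of Annamalai (2024), who stores membership evidence in the iterate using a non-convex loss. Our loss is strongly convex and its gradient step is a contraction. Hellman & Cover (1970) explain why detecting a small bias requires many memory states.

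**Differentially Private Zeroth-order Optimization.** Chien, Chen & Li (2026) introduced the hybrid update (1). Appendix H uses an auxiliary process in the spirit of theirs. Gupta et al. (2024) show that random directions alone do not ensure privacy. Song et al. (2026) use second-moment recursions like (3) to study stability at large step sizes. We are not aware of earlier work showing that this variance destroys amplification on convex losses.

**Techniques.** Appendix C uses reflection coupling with a concave distance (Lindvall & Rogers, 1986; Eberle & Majka, 2019). Update (4) combines unbiased one-bit rounding, as in Duchi et al. (2013), with a skew-symmetric step, as in Iguchi et al. (2024).

## A Conclusion and future works

For smooth convex Lipschitz losses, the gain $\mathcal G$ decides whether Noisy-ZOGD benefits from hiding its state. Our theorems leave a gap between constant and polylogarithmic gain, and the exponent $C$ is large. The negative result chooses the loss, radius and initial point adversarially. It limits worst-case accounting and does not show that real models leak in this way. Minibatch updates and the range $c<\mathcal G<\mathsf L^C$ remain open.

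## B Proofs of Lemma 3.1 and Theorem 3.2

We have $\mathbb Eb=1$ and $\mathbb Eb^2=\frac{d(K+2)}{K(d+2)}\le3$. Paley–Zygmund then gives $\mathbb P(b\ge\frac14)\ge\frac3{16}$.

A $\chi^2_K$ variable is the product of $B$ and an independent $\chi^2_d$ variable. Hence $b=\mathbb E[\chi_K^2/K\mid B]$. By Jensen's inequality, $\mathbb Ee^{b/4}\le\sqrt2$ and $\|b-1\|_j=O(j/\sqrt K)$.

*Proof of Lemma 3.1.* The law of $\langle t,\mathsf T_B(g)\rangle$ depends only on $|t||g|$ and the angle between $t$ and $g$. It therefore equals the law of $\langle\mathsf T_B(t),g\rangle$. Since $|\mathsf T_B(t)|^2=B|t|^2$,
$$
\mathbb Ee^{i\langle t,\mathsf T_B(g+\varsigma N)\rangle}=\mathbb Ee^{i\langle\mathsf T_B(t),g+\varsigma N\rangle}=e^{-\varsigma^2B|t|^2/2}\,\mathbb Ee^{i\langle t,\mathsf T_B(g)\rangle}.
$$
This proves the first claim.

Let $\mathsf P$ project onto the span of the directions. We have $\langle\mathsf Pg,g\rangle=|\mathsf Pg|^2\overset d=B|g|^2$. Invariance under rotations fixing $g$ gives $\mathsf Pg\overset d=\mathsf T_B(g)$. The increment in (1) can be written as
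$$
-\tfrac\eta K\mathsf P\big(g+\sigma\sqrt{K\beta}\,N\big)+s\sqrt{1-\beta}\,N'.
$$
Apply the first claim conditionally on $B$ to obtain (2). ∎

*Proof of Theorem 3.2.* Reveal the directions. The gradient difference of the replaced record has norm at most $2\Delta$. Its projection has norm at most $2\Delta\sqrt{b_tK/d}$, where $b_t$ is distributed as $b$ given the past. Finite differences add at most $\sqrt KM\xi$. Step $t$ is therefore a Gaussian mechanism whose shift-to-noise ratio $m_t$ satisfies $m_t^2=O((1+b_t)\mu_T^2/T)$.

The privacy loss is $\sum_t(m_t^2/2+m_tN_t)$, with conditionally standard normal $N_t$. The exponential moment of $b$ gives $\sum_tm_t^2=O(\mu_T^2)$ except with probability $\delta/2$. The Gaussian exponential martingale then bounds the second sum by $O(\mu_T\sqrt{\log(1/\delta)})$, except with a further probability $\delta/2$. ∎

## C Proof of Theorem 3.4

**Lemma C.1.** For any $g,g'$, we can couple $o_g,o_{g'}$ so that $\zeta=|g|o_g-|g'|o_{g'}$ has mean zero and
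$$
\mathbb E\zeta\zeta^\top\preceq\frac{|g-g'|^2}{d-1}I,\qquad\mathbb E|\zeta|^2\le(|g|-|g'|)^2+\frac{|g-g'|^2}{d-1}.
$$

*Proof.* Let $Q$ be a plane rotation taking the direction of $g$ to that of $g'$, and set $o_{g'}=Qo_g$. A zero vector may be given any direction. The operator $|g|I-|g'|Q$ is a similarity of ratio $|g-g'|$ on the plane. On its complement it is the scalar $|g|-|g'|$. Both bounds follow, because $o_g$ has covariance $I/(d-1)$ on $g^\perp$. ∎

**Lemma C.2.** Consider a chain on $\mathcal B_R$ whose step is $\Pi_{\mathcal B_R}[Y+\varsigma N]$, with $N$ independent of $(Y,\varsigma)$. Suppose that from any two points at distance $r$, the variables $Y,Y'$ can be coupled with a common $\varsigma$ so that
$$
\mathbb E|Y-Y'|^2\le r^2+c_0^2s^2,\qquad\mathbb P(\varsigma^2\ge s^2/8)\ge3/16 .
$$
If $c_0$ is a sufficiently small absolute constant, any two $\tau$-step laws are within TV distance $1/4$.

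*Proof.* Rescale so that $s=1$. Let $f(r)=\sqrt{r+1}\,\mathbf 1_{r>0}$ and $r_1=|Y-Y'|$. Realize the Gaussian noises by Brownian motions that are reflected until they meet. The final distance $r_2$ is a Brownian motion started at $r_1$, run for total variance $4\varsigma^2$ and absorbed at zero. Its conditional mean is $r_1$.

The function $f$ lies below the tangent to $\sqrt{\cdot+1}$ at $r_1$. If $r_2=0$ or $r_2\le r_1-1$, the gap at $r_2$ is at least $(r_1+1)^{-3/2}/8$. When $\varsigma^2\ge1/8$, this happens with conditional probability at least $0.07$.

By Markov's inequality, with probability at least $1/8$ we have both $\varsigma^2\ge1/8$ and $r_1\le4(r+1)$. Hence, for an absolute $c'>0$,
$$
\mathbb Ef(r_2)\le\mathbb E\sqrt{r_1+1}-c'(r+1)^{-3/2}.
$$
Next, $\mathbb Er_1-r\le\sqrt{r^2+c_0^2}-r\le2c_0/(r+1)$. By concavity, for $r>0$,
$$
\mathbb Ef(r_2)\le f(r)-(c'-c_0)(r+1)^{-3/2}.
$$
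Projection cannot increase the distance. With $c_0\le c'/2$, the expected meeting time is $O((2R+1)^2)$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.4.* First take $\xi=0$. Split the Gaussian in (2) into two equal parts, and use Lemma 3.1 to move one part inside $\mathsf T_B$. The step then has the form required by Lemma C.2, with
$$
Y=w-\tfrac\eta K\mathsf T_B(g+\varsigma_1N'),\quad\varsigma_1^2=\frac{K\sigma^2(\beta b+1-\beta)}{2b},\quad\varsigma^2=\frac{s^2(\beta b+1-\beta)}2 .
$$
The event $b\ge\frac14$ gives the condition on $\varsigma$.

Use the same $B$ and $N'$ in both chains. For a unit vector $\mathbf u$ and $|g|\le\Delta$, discard the $\mathbf u$ component from the denominator below. Independence, and the inverse moment of a $\chi^2_{d-1}$ variable, give
$$
\mathbb E\Big[\frac{\langle\mathbf u,g+\varsigma_1N'\rangle^2}{|g+\varsigma_1N'|^2}\Bigm|B\Big]\le\frac{\Delta^2+\varsigma_1^2}{\varsigma_1^2(d-3)}\le4\kappa(1+b)+\frac2d .
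$$
The left side is also at most $1$, so $\kappa$ may be replaced by $\bar\kappa$. Integrating the derivative of the norm along the segment from $g$ to $g'$ gives
$$
\mathbb E\big[(|g+\varsigma_1N'|-|g'+\varsigma_1N'|)^2\mid B\big]\le\big(4\bar\kappa(1+b)+\tfrac2d\big)|g-g'|^2 .
$$
Apply Lemma C.1 to the two noisy gradients. Using cocoercivity, $\langle w-w',g-g'\rangle\ge|g-g'|^2/M$, we obtain
$$
\mathbb E|Y-Y'|^2\le r^2+h|g-g'|^2\Big(-\frac2M+7h+\frac{16\eta\bar\kappa}K\Big).
$$
Recall that $7h\le1/M$. If $\eta M\bar\kappa/K\le1/16$, the last term is non-positive. In every case it is at most $64h\Delta^2\eta\kappa/K=64d\kappa^2s^2$. Thus Lemma C.2 applies when $\mathcal G\le c$.

Lemma 2.2 transfers forgetting to $\xi\le\xi_\tau$. Lemma 2.1 and Theorem 3.2 then give the privacy bound. ∎

## D Proof of Theorem 3.6

Take $\xi=0$ and put $\mathbf a=\nabla L/(\sigma\sqrt d)$, so that $|\mathbf a|^2\le\kappa$ and $s\mathbf a=h\nabla L$. Let $\varphi_t$ be the density of $\mathcal N(0,tI)$.

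Because $\hat g$ is odd in $u$, the increment divided by $-s$ has density $\varphi_1(x)(1+\hat g(w;x/\sqrt d)/\sigma)$. By Gaussian tail bounds, this is within $O(e^{-c/\kappa})$ in $L^1$ of the signed density
$$
\varphi_1(x)(1+\langle\mathbf a,x\rangle)=\Big(\big[\varphi_{1/2}\,(1+2\langle\mathbf a,\cdot\rangle)\big]*\varphi_{1/2}\Big)(x).
$$
Replace the bracket by the probability density
$$
\pi_{\mathbf a}=\varphi_{1/2}\,\big(1+\mathsf{clip}(2\langle\mathbf a,\cdot\rangle;\tfrac12)\big).
$$
This costs another $O(e^{-c/\kappa})$. The mean of $\pi_{\mathbf a}$ is $\mathbf a+O(e^{-c/\kappa})$.

We use the following consequence of Holley & Stroock (1987) and Otto & Villani (2000). If $\pi/\varphi_{1/2}\in[\frac12,\frac32]$, then $W_2^2(\pi',\pi)\le3\,\mathrm{KL}(\pi'\|\pi)$ for every $\pi'$. Bounding KL by the chi-square divergence gives
$$
W_2^2(\pi_{\mathbf a},\pi_{\mathbf a'})\le12|\mathbf a-\mathbf a'|^2 .
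$$
The modified chain has the form in Lemma C.2 with $\varsigma^2=s^2/2$. Under an optimal coupling,
$$
\mathbb E|Y-Y'|^2\le r^2-h(2/M-12h)|g-g'|^2+O(Rs\,e^{-c/\kappa}).
$$
The noise assumption makes the last term at most $c_0^2s^2$. It also makes the total modification error over $\tau$ steps at most $1/100$. Finite differences change the sign's law by at most $M\xi/(4\sigma)$ per step on average. Hence (4) forgets in $\tau$ steps.

Each sign has conditional probability in $[\frac14,\frac34]$, and one record changes it by at most $1/(2n)$. Each step is therefore $(2/n,0)$-DP. Advanced composition and Lemma 2.1 finish the proof. ∎

## E Proof of Lemma 3.7

Fix a smooth $\psi$ supported in $(-2,2)$ with $\psi(t)=t$ on $[-1,1]$. For $1\le j\le m$, define
$$
t_j(r)=4mr-(4j-2),\quad f_j(x)=m^{-3}\psi(t_j(x-1)),\quad W_0(p)=-\sum_j\psi(p_j)f_j(p_0).
$$
The $f_j$ have disjoint supports in $(1,2)$, which gives the claims about $W_0$.

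Let $\bar\gamma_0$ be a smooth $\Lambda$-periodic pulse of fixed shape. It vanishes on $[-1,\Lambda-4]$ and satisfies $\bar\gamma_0(\Lambda-3+r)=1+r$ for $r\in[0,1]$. Draw independent fair bits $\mathsf c_{ij}\in\{0,1\}$. On the ramp of round $i\ge0$, set
$$
\gamma_0((i+1)\Lambda-3+r)=1+r+\frac1{8m}\sum_j\mathsf c_{ij}\chi(t_j(r)),
$$
and let $\gamma_0=\bar\gamma_0$ elsewhere. Define
$$
\gamma_j(\theta,\omega)=\int_0^\theta\omega^{-1}e^{-(\theta-r)/\omega}f_j(\gamma_0(r))\,dr,\qquad A=\omega\gamma_0'+2\gamma_0+\partial_0W_0(\gamma).
$$
The vector $(f_j(x))_j$ has norm $O(m^{-3})$, so $|\gamma_j|<1$. Claims 1–3 now follow by differentiation.

On ramp $i$, we have exactly
$$
f_j(\gamma_0)=f_j(\bar\gamma_0)+\tfrac12m^{-3}\mathsf c_{ij}\chi(t_j(r)).
$$
Thus $\gamma_j$ is affine in the bits $(\mathsf c_{ij})_i$ and depends on no other bits.

Fix $\omega$ and $\Lambda\le\theta<\theta'$, and put $i=\lfloor\theta/\Lambda\rfloor-1$. The coefficient of $\mathsf c_{ij}$ in
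$$
Q_j=\frac{\gamma_j(\theta,\omega)-\gamma_j(\theta',\omega)}{\min(1,\theta'-\theta)}
$$
is at least $cm^{-4}e^{-2\Lambda}=:4\varrho_0$. Given the other bits, at most one value of $\mathsf c_{ij}$ makes $|Q_j|<2\varrho_0$. Independence across $j$ gives $\mathbb P(\max_j|Q_j|<2\varrho_0)\le2^{-m}$.

Each $Q_j$ is $\mathrm{poly}(m)$-Lipschitz in $(\theta,\theta',\omega)$. Near the diagonal, this follows by writing it as an average of derivatives. Take a union bound over a net of size $T^2\mathrm{poly}(m)<2^m$. Some choice of bits then satisfies
$$
|\gamma(\theta,\omega)-\gamma(\theta',\omega)|\ge\varrho_0\min(1,|\theta-\theta'|)\qquad(\theta,\theta'\ge\Lambda)
$$
for all $\omega$. Fix this choice. In particular, $|\partial_\theta\gamma|\ge\varrho_0$.

Let $B_0=\mathrm{poly}(m)$ bound the derivatives of $\gamma$, and set $\varrho=\varrho_0^3/(6B_0^2)$. Two parameters whose images are within $\varrho$ of $p$ differ by at most $2\varrho/\varrho_0$. Between them,
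$$
\tfrac12\partial_\theta^2|p-\gamma|^2\ge\varrho_0^2-3B_0^2\varrho/\varrho_0=\varrho_0^2/2 .
$$
The nearest parameter is therefore unique. The implicit function theorem, applied to $\langle p-\gamma,\partial_\theta\gamma\rangle=0$, gives its derivative bounds. ∎

## F Proofs of Lemma 3.8 and Corollary 3.5

*Proof of Lemma 3.8.* As a function of $(X,Z,y,w^{(1)})$, the perturbation $\Psi$ has gradient $O(\Xi/m)$ and Hessian $O(1/m)$. On its support, $|X|,|Z|=O(\Xi)$. There $\mathsf H$ is quadratic, $|\nabla X|=O(1)$ and $|\nabla Z|=O(\sqrt a)$. We also have $0\preceq\nabla^2X,\nabla^2Z\preceq O(k^{-1/2})H$.

The chain rule gives
$$
-O(1/m)H\preceq\nabla^2\Psi\preceq O(1/m)H,\qquad|\nabla\Psi|=O(\Xi\sqrt a)=O(\sqrt d).
$$
The other terms of (8) have Hessian between $I$ and $H$, equal to $H$ on this support. Their gradient has norm at most $|w|+4\sqrt{ak}=|w|+4\sqrt d$. ∎

*Proof of Corollary 3.5.* The multiplier equals $\kappa^{-1/2}$, and $\eta M\ge\sqrt d/8$. Both gain conditions follow after enlarging $C$.

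In the original units, $0\preceq\nabla^2F\preceq2(\alpha/h)H$. This fixed matrix has norm at most $M$ and trace at most $4d\alpha/h\le16(r+2)M\Xi^{-5}$. Raising one eigenvalue to $M$ gives a dominating matrix of norm $M$ and trace at most $rM$. This is the effective-rank assumption. ∎

## G Proof of Lemma 3.9

We analyze the unprojected chain until it leaves the region
$$
|e|,|Z|,|D|\le2m^5,\qquad\phi\in[\Lambda+3,6\bar t-3].
$$
This region lies inside the projection ball. On it, $\mathsf H$ is quadratic, $\chi(Z/\Xi)=1$, $\hat A=A(\phi,\omega)$ and $|X|,|y|=O(\Xi)$. Write $\mathcal Lf=\mathbb E[f(w+\mathsf I)-f(w)]/\alpha$.

**Drift.** Let $\Psi_X,\Psi_Z$ denote partial derivatives in the variables $(X,Z,y,w^{(1)})$. Then
$$
g_v=v(1+\Psi_X/\sqrt{S_1}),\qquad g_z=az(1+\Psi_Z/\sqrt{S_2}).
$$
Expanding gives
$$
\begin{aligned}
\langle v,g_v\rangle&=S_1+\sqrt{S_1}(2X+\Psi_X)+O(\Xi^2),& |g_v|^2&=S_1+O(\Xi\sqrt d),\\
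\langle z,g_z\rangle&=S_2+\sqrt{S_2}(2Z+\Psi_Z)+O(\Xi^2),& |g_z|^2&=a\big[S_2+2\sqrt{S_2}(Z+\Psi_Z)+O(\Xi^2)\big].
\end{aligned}
$$
The remaining coordinates of $g$ have norm $O(\Xi)$. By (6) and the definitions of $\Theta_0$ and $\Gamma$,
$$
\frac{d_1}{\sqrt{S_1}}(\Theta-1)=2\Gamma(Z+\Psi_Z)+O(\Xi^{-4}),\qquad\sqrt k\,|\Theta-1|=O(\Xi^{-4}).
$$
Equation (7) gives the exact identities
$$
\mathcal L|v|^2=-2\langle v,g_v\rangle+2d_1\Theta+\alpha\varpi|g_v|^2,\qquad
\mathcal L|z|^2=-2\langle z,g_z\rangle+2k\Theta+\alpha\varpi|g_z|^2 .
$$
The constant terms cancel by the choice of $S_1$ and $S_2$. We are left with
$$
\mathcal LX=-2X-\Psi_X+2\Gamma(Z+\Psi_Z)+O(\Xi^{-4}),\qquad
\mathcal LZ=a\big[-2Z-\Psi_Z+O(\Xi^{-4})\big].
$$
Adding $\Gamma/a$ times the second equation to the first eliminates $Z$:
$$
\mathcal L(\Xi p_0)=-2X-\Psi_X+\Gamma\Psi_Z+O(\Xi^{-2}).
$$
This is the feedback loop: a force on $Z$ acts on $p_0$, magnified by $\Gamma$.

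From (8), $\Gamma\Psi_Z=\Xi\hat A+(\Gamma^2/a)\Psi_X=\Xi\hat A+O(\Xi^{-9})$. Derivatives of $\hat A$ contribute only $|Z|\,\mathrm{poly}(m)/\Gamma$ to the partial derivatives of $\Psi$. Using Lemma 3.7(1), we conclude that
$$
\begin{aligned}
\mathcal L(\Xi p)&=\Xi\big[V(p)-V(\gamma)+\omega\partial_\theta\gamma\big]+O(1),\\
\mathcal Le&=-e+O(1),\qquad\mathcal LZ=a[-2Z+O(1)],
\end{aligned}\tag{9}
$$
where $\gamma$ is evaluated at $(\phi,\omega)$.

**Fluctuations.** By (2), the centered increment is
$$
\mathsf I^\circ=c_1\frac g{|g|}+c_2\sqrt{d-1}\,o_g+c_3N,
$$
where
$$
c_1=\alpha(1-b)|g|,\quad c_2^2=\frac{\alpha^2|g|^2b(d/K-b)}{d-1},\quad c_3^2=2\alpha\Theta_0(\beta b+1-\beta).
$$
Since $\alpha|g|^2\le K$, the moments of $b$ give $\|c_1\|_j=O(j\sqrt\alpha)$. For $i=2,3$ they give
$$
\|c_i^2\|_j=O(j\alpha),\qquad\|c_i^2-\mathbb Ec_i^2\|_j=O(j^2\alpha/\sqrt K).
$$
Unit linear forms in $N$ or $\sqrt{d-1}\,o_g$ have $L^j$ norm $O(\sqrt j)$. On a coordinate block of dimension $r$, each of these two vectors has squared norm $r+O(j\sqrt r)$ in $L^j$. Their inner product on the block is $O(j\sqrt r)$ in $L^j$.

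Expand the square and apply Hölder's inequality. For a unit vector $\mathbf u$ and the projection $\Pi_r$ onto such a block,
$$
\|\langle\mathbf u,\mathsf I^\circ\rangle\|_m=O(m\sqrt\alpha),\qquad
\big\||\Pi_r\mathsf I^\circ|^2-\mathbb E|\Pi_r\mathsf I^\circ|^2\big\|_m=O\big(m^2\alpha(\sqrt r+r/\sqrt K)\big).
$$
Now use $\alpha d/K=\alpha ak/K\le1$. The centered increments of $e$, $X$ and each $y_j$ have conditional $L^m$ norm $O(m^2\sqrt\alpha)$. That of $Z$ has norm $O(m^2\sqrt{a\alpha})$. Since $\Gamma\le\sqrt a$, the centered increment of the vector $(\Xi p,e)$ has norm $O(m^{5/2}\sqrt\alpha)$.

**Pathwise bounds.** Set all martingale increments to zero after the exit time. Martingale differences satisfy $\|\sum_i\zeta_i\|_m^2\le(m-1)\sum_i\|\zeta_i\|_m^2$ (Rio, 2009). Any random variable exceeds $e^2$ times its $L^m$ norm with probability at most $e^{-2m}$. We apply this to the $O(T^2)$ increments and sums used below, for a total failure probability of at most $e^{-m}$.

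On the remaining event, every increment of $(\Xi p,e)$ has norm at most $m^3\sqrt\alpha$. Solving the two linear recursions in (9) gives
$$
|e_t|\le(1-\alpha)^t|e_0|+m^3,\qquad|Z_t|\le(1-2a\alpha)^t|Z_0|+m^3 .
$$

To bound $D_{t+1}$, compare the new point with $\gamma(\phi_t,\omega_{t+1})$. Taylor's theorem gives
$$
|D_{t+1}|^2\le|D_t|^2+2\big\langle D_t,\ \Xi(p_{t+1}-p_t)-(e_{t+1}-e_t)\partial_\omega\gamma\big\rangle+O(m^6\alpha).
$$
We have $D_t\perp\partial_\theta\gamma$ and $\langle p-\gamma,V(p)-V(\gamma)\rangle\le-0.9|p-\gamma|^2$. By (9) and $|\partial_\omega\gamma|=O(m^{-3})$, the middle term has conditional mean at most $\alpha(-|D_t|^2+O(m^4))$. Its centered part has $L^m$ norm $O(m^{15/2}\sqrt\alpha)$. Therefore
$$
|D_t|^2\le(1-\alpha)^t|D_0|^2+O(m^8).
$$

Finally, $\langle\nabla_p\phi,\partial_\theta\gamma\rangle=1$ on the curve. By (9) and Taylor's theorem, the phase increment equals $\alpha(q+O(\mathrm{poly}(m)/\Xi))$ plus a martingale difference of $L^m$ norm at most $\mathrm{poly}(m)\sqrt\alpha/\Xi$. Summing over intervals gives the third claim. The second follows from $\alpha\le\Xi^{-5}$.

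These bounds hold up to and including the exit time. They show that no exit occurs within $T$ steps, and they give the first claim. ∎

## H Proof of Lemma 3.10

The loss and the algorithm are invariant under separate rotations of $z$ and $v$. We identify points related by such rotations.

**Two copies merge during a quiet interval.** Take two entry points of round $i$, where $2\le i\le3\bar t/\Lambda$. Their values of $X,Z,y,w^{(1)}$ differ by $O(m^5)$. Rotate one so that their $z$ blocks are aligned and their $v$ blocks are aligned. Their difference $\mathsf d$ then satisfies $|\mathsf d|_H^2:=\langle\mathsf d,H\mathsf d\rangle=O(m^{10})$.

Let $t_0=\lceil11\log m/\alpha\rceil+100\lceil1/\alpha\rceil$. By Lemma 3.9, each chain's phase stays inside the quiet interval for $t_0$ steps, except with probability $e^{-m}$. Near these states $\Psi$ vanishes, so the loss is exactly quadratic with Hessian $H$. We may therefore compare the unprojected quadratic chains.

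Couple their steps (2) using the same $B$ and $N$, together with Lemma C.1. Since $\mathrm{tr}\,H\le2d$, (6) gives
$$
\mathbb E|\mathsf d^+|_H^2\le|\mathsf d|_H^2-\alpha\big(2-3\alpha a-\alpha\nu_0\,\mathrm{tr}\,H\big)|H\mathsf d|^2\le(1-\alpha)|\mathsf d|_H^2 .\tag{10}
$$
After $\lceil11\log m/\alpha\rceil$ steps, $\mathbb E|\mathsf d|_H^2=O(1/m)$.

For the remaining steps, start a counter at $j=\lceil1/\alpha\rceil$. Whenever $b\ge\frac14$ and $j\ge1$, shift the second chain's Gaussian by $\mathsf d^+/j$ toward the first chain, and decrease $j$ by one. The chains coincide once $j=0$. By Markov's inequality, this occurs in time with probability at least $0.94$.

By (10), the quantity $|\mathsf d|_H^2/j^2$, defined as zero once $j=0$, is a supermartingale. The shift at each step thus has expected squared norm $O(\alpha^2/m)$. Whenever a shift is applied, the Gaussian has variance at least $\alpha\Theta_0/2$.

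The chain rule and convexity of KL bound the divergence of the shifted chain from the unshifted one by $O(1/m)$. By Pinsker's inequality, the two original $t_0$-step laws are within TV distance $1/4$.

**The round durations concentrate.** Define an auxiliary chain on entry points. From an entry point of round $i$, run until the phase first reaches $(i+1)\Lambda$, and call the duration $\rho_i$. If a conclusion of Lemma 3.9 fails by that time, set $\rho_i=\Lambda/\alpha$ and move to a fixed entry point of the next round. In both cases,
$$
\frac\Lambda{2.1\alpha}\le\rho_i\le\frac{1.1\Lambda}\alpha .
$$
Over all rounds $i\le3\bar t/\Lambda$, this chain agrees with the actual process except with probability $Te^{-m}$.

By the merging argument, the laws of the next entry point from any two current entry points are within TV distance $1/2$. Consequently, the conditional mean of $\rho_l$, as a function of the entry point of round $i\le l$, has oscillation $O(2^{-(l-i)}\Lambda/\alpha)$. Summing covariances gives
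$$
\mathrm{Var}\Big(\sum_{i=2}^{l-1}\rho_i\Big)=O\big(l\Lambda^2/\alpha^2\big).
$$
Changing the initial entry point changes the mean of this sum by only $O(\Lambda/\alpha)$.

Fix one reference entry point of round $2$. Let $l_*$ be the largest $l$ for which the mean of the sum is at most $T$, and set $\Phi(q)=l_*\Lambda$. The duration bounds give
$$
\bar t/(1.1\Lambda)\le l_*\le2.1\bar t/\Lambda+2 .
$$
Put $l_0=\lceil C\sqrt{\bar t/\Lambda}\,\rceil$ for a large absolute constant $C$. By Chebyshev's inequality, the following holds with probability at least $0.995$ from any entry point of round $2$: round $l_*-l_0$ begins by time $T$, and round $l_*+l_0$ does not.

On the tracking event, the phase never retreats by more than $1/100$. Hence $|\phi_T-\Phi(q)|=O(\sqrt{\Lambda\bar t})$ with probability at least $0.99$. Comparing this with the last claim of Lemma 3.9 gives $|\Phi(q)-q\bar t|\le\bar t/10$. ∎
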